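# DECOMPOSE-THEN-OPTIMIZE WITH A GRADIENT PENALTY: MESH INDEPENDENT CONVERGENCE WITHOUT OVERLAP FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonoverlapping domain decomposition methods for optimal control usually slow down when the mesh is refined. We show that the decompose-then-optimize approach removes this slowdown if the augmented Lagrangian penalizes the jump of the whole gradient of the state. The resulting method solves independent subdomain problems, exchanges data only between neighbors, and has differential transmission conditions. We analyze it for linear finite elements on quasi-uniform meshes in two and three dimensions, stable state equations whose principal part is the Laplacian, and piecewise Lipschitz interfaces with cross points. For every control cost $\alpha>0$, every observation region and all convex pointwise control constraints, it converges geometrically at a rate independent of the mesh size $h$, with no logarithmic factor. If the subdomains are built from a coarse mesh, a few coarse constraints per face make the rate independent of their number as well. For unconstrained distributed control of the Poisson equation with full observation and $h\le\alpha^{1/4}$, explicit parameters make the rate also independent of $\alpha$, and coarse constraints are used only for subdomains smaller than $\alpha^{1/4}$. A Fourier analysis for two half planes shows that the tangential part of the penalty cannot be dropped.

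**Key words.** Domain decomposition, Optimal control, Augmented Lagrangian, Cross points, Layer potentials

**MSC codes.** 49M27, 65N55, 65K10

## 1. Introduction.

For an optimal control problem

$$\min_{y,u}\ \mathcal J(y,u)\quad\text{s.t.}\quad \mathcal Ay=f+u, \tag{1.1}$$

with an elliptic operator $\mathcal A$, a domain decomposition (DD) method can be obtained in two ways. One can apply a DD method to the optimality system (*optimize-then-decompose*), or split (1.1) into subdomain problems tied by continuity constraints and apply an optimization algorithm (*decompose-then-optimize*). In both cases one would like a convergence rate that does not depend on the mesh size $h$, the subdomain size $H$, or the weight $\alpha$ of the control in the cost.

Without overlap, this has been achieved only in part. Benamou [2] proved convergence, without a rate, for Robin conditions that couple state and adjoint; see also [17]. Optimized Robin and Ventcell conditions are faster [8, 26], but their convergence factors tend to one as $h\to0$. Dirichlet–Neumann and Neumann–Neumann iterations work well for two subdomains [10], while cross points cause difficulties already for the state equation [4]. Substructuring preconditioners for (1.1) were developed in [13]. For an unconstrained problem on a convex polygon, Liu and Zhang [18] proved a BDDC bound that is robust in $\alpha$ for small enough subdomains and grows polylogarithmically in $H/h$. For constrained problems, the recent BDDC framework [1] leaves the convergence theory open. For wave equations, Claeys and Parolin [5] obtain mesh independent rates with cross points, using nonlocal transmission operators and a nonlocal exchange of data.

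Cocquet, Gander and Vieira [6] proposed to look for better methods by decomposing first. They apply an augmented Lagrangian algorithm to the jump of the state, and observe iteration counts that hardly depend on $h$, $\alpha$ or the number of subdomains. For two subdomains they prove that the limit is optimal if the iterates converge. Each of their iterations is, however, a minimization that couples all subdomains through all interface unknowns. This leaves open whether a method with independent subdomain solves can be as robust.

We construct such a method. It is suggested in [6] that one could also penalize the Neumann jump. We add the tangential derivative of the Dirichlet jump as well, and split the minimization by alternating directions. The setting is that of linear finite elements on quasi-uniform meshes, a stable discretization of $\mathcal A=-\Delta+b\cdot\nabla+c$, and piecewise Lipschitz interfaces. We prove the following.

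- The method converges geometrically from any initial guess, with a rate independent of $h$. This holds with cross points, arbitrary control and observation regions, and convex control constraints (Theorem 3.3).
- If the subdomains are unions of elements of a coarse mesh, coarse constraints make the rate independent of $H$ too (Theorem 3.4). This remains true for a variant that needs only linear solves and a proximal map (Corollary 3.5).
- For the model problem of [6] and $h\le\alpha^{1/4}$, the rate is independent of $h$, $H$ and $\alpha$. Coarse constraints are used only if $H<\alpha^{1/4}$.
- For the Poisson equation on a convex domain and $H\le\alpha^{1/4}$, the method with coarse constraints has the same uniform rate for all regions and constraints. Its coarse problem is then nonlinear in general.

The analysis measures Cauchy data in $H^1\times L^2$ rather than $H^{1/2}\times H^{-1/2}$. These norms are sums over facets, so cross points need no special treatment, and layer potentials are still bounded in them [7, 15, 25]. Our main estimate, Theorem 3.2, carries this boundedness over to finite elements without loss in $h$. Several ingredients are classical. The same jump functional appears in the least squares method of Monk and Wang [20]. The splitting is that of Spingarn [22], and its link to Robin conditions goes back to [12]. Finite element fluxes are estimated through boundary strips in [19].

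Section 2 presents the method. Section 3 contains the convergence proofs and a Fourier analysis, which also shows that fixed transmission conditions treating state and adjoint separately can diverge for small $\alpha$. We conclude in Section 4, and prove the main estimate in Appendix A.

**Notations.** We write $(\cdot,\cdot)_O$ and $\|\cdot\|_O$ for the scalar product and norm of $L^2(O)$, and omit $O=\Omega$. Gradients are taken elementwise, and the tangential gradient $\nabla_\Gamma$ facetwise. For $t\in(0,\infty]$ we set $\|v\|_t^2:=\|\nabla v\|^2+t^{-2}\|v\|^2$. The constants hidden in $\lesssim$ depend only on $\Omega$, the shape regularity and quasi-uniformity of the meshes, $\|b\|_\infty$, $\|c\|_\infty$, and the constants $C_S$ and $m$ below.

## 2. A decompose-then-optimize method based on a gradient penalty.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with connected boundary. Let $V\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions on a shape regular, quasi-uniform simplicial mesh with largest diameter $h$. We split $\Omega$ into nonoverlapping subdomains $\Omega_1,\dots,\Omega_J$, each a union of elements, and consider

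$$\begin{aligned}&\min_{y\in V,\ u\in L^2(\Omega)}\ \mathcal J(y,u):=\tfrac12\|y-y_{\rm target}\|_{\Omega_o}^2+\tfrac\alpha2\|u\|^2+\varphi(u)\\ &\text{s.t.}\quad(\nabla y,\nabla v)+(b\cdot\nabla y+cy,v)=(f+u,v)\quad\forall v\in V.\end{aligned}\tag{2.1}$$

Here $\alpha>0$, $f,y_{\rm target}\in L^2(\Omega)$, the coefficients $b,c$ are bounded, and $\Omega_o\subset\Omega$ is measurable. We assume $\varphi(u)=\sum_j\varphi_j(u|_{\Omega_j})$ with proper, convex, lower semicontinuous $\varphi_j$. This covers box constraints, $L^1$ costs and controls acting on a subset. As in [14], the control is not discretized. The *model problem* of [6] is the case $b=0$, $c=0$, $\Omega_o=\Omega$, $\varphi=0$.

Let $\Gamma_{ij}$ be the union of the mesh facets shared by $\Omega_i$ and $\Omega_j$, and set $\Gamma_j:=\bigcup_i\Gamma_{ij}$ and $\Gamma:=\bigcup_j\Gamma_j$. We make two assumptions throughout.

**(H1)** The state equation in (2.1) is uniquely solvable for every right hand side, and $\|y\|_{H^1(\Omega)}\le C_S\|f+u\|$.

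**(H2)** There are $m\in\mathbb N$ and $H\in[h,\operatorname{diam}\Omega]$ such that the part of $\Gamma$ in any ball of radius $H$ lies in the union of $m$ rotated Lipschitz graphs with Lipschitz constants at most $m$.

Assumption (H1) holds for the Poisson equation. It also holds for small $h$ whenever the continuous equation is uniquely solvable [21]. It implies that (2.1) has a unique solution $(y^*,u^*)$. Assumption (H2) allows cross points and floating subdomains.

Let $V_j:=V|_{\Omega_j}$. Let $W_j$ be the space of functions on $\Gamma_j$ that are affine on each facet, with no continuity imposed. The unknowns of the decomposed problem are triples $x=(y,u,g)$ with $y\in\prod_jV_j$, $u\in L^2(\Omega)$ and $g\in\prod_jW_j$, subject to

$$(\nabla y_j,\nabla v)_{\Omega_j}+(b\cdot\nabla y_j+cy_j,v)_{\Omega_j}=(f+u,v)_{\Omega_j}+(g_j,v)_{\Gamma_j}\quad\forall v\in V_j. \tag{2.2}$$

Each facet thus has its own flux, in the spirit of the auxiliary variables of [11]. On $\Gamma_{ij}$, $i<j$, we define the jumps $[y]:=y_i-y_j$ and $[g]:=g_i+g_j$. We denote by $\Sigma$ the set of points of $\Omega$ at distance at most $h$ from $\Gamma$. The next lemma is the flux equilibration of [16].

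**Lemma 2.1.** *Let $\mathbf q\in L^2(\Omega)^d$, $r\in L^2(\Omega)$, and let $\gamma$ be affine on each facet of $\Gamma$. Suppose that $(\mathbf q,\nabla v)=(r,v)+(\gamma,v)_\Gamma$ for all $v\in V$. Then there is $g\in\prod_jW_j$ with $[g]=\gamma$ such that*

$$(\mathbf q,\nabla v)_{\Omega_j}=(r,v)_{\Omega_j}+(g_j,v)_{\Gamma_j}\quad\forall v\in V_j,\qquad \sum_j\|g_j\|_{\Gamma_j}^2\lesssim h^{-1}\|\mathbf q\|_\Sigma^2+h\|r\|^2+\|\gamma\|_\Gamma^2 .$$

*Proof.* Write $g_j=\gamma/2+\tilde g_j$, and let $\psi_\nu$ be the hat function of the node $\nu$. The function $\tilde g_j$ is determined by the moments $\mu_{j,F,\nu}:=(\tilde g_j,\psi_\nu)_F$, where $F\subset\Gamma_j$ is a facet with vertex $\nu$. By scaling, $\|\tilde g_j\|^2_{\Gamma_j}\lesssim h^{1-d}\sum_{F,\nu}\mu_{j,F,\nu}^2$.

For $\nu\in\partial\Omega$ we set the moments to zero. For the other nodes on $\Gamma$ we need $\mu_{i,F,\nu}=-\mu_{j,F,\nu}$ when $F\subset\Gamma_{ij}$, and

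$$\sum_F\mu_{j,F,\nu}=(\mathbf q,\nabla\psi_\nu)_{\Omega_j}-(r,\psi_\nu)_{\Omega_j}-\tfrac12(\gamma,\psi_\nu)_{\Gamma_j}.$$

This is a flow problem on the graph whose vertices are the subdomains touching $\nu$ and whose edges are the facets of $\Gamma$ containing $\nu$. The graph is connected and of bounded size, and the right hand sides sum to zero by hypothesis. Routing the flow along a spanning tree gives

$$|\mu_{j,F,\nu}|\lesssim h^{d/2-1}\|\mathbf q\|_{O_\nu}+h^{d/2}\|r\|_{O_\nu}+h^{(d-1)/2}\|\gamma\|_{\Gamma\cap O_\nu},\qquad O_\nu:=\operatorname{supp}\psi_\nu .$$

Squaring and summing proves the bound. At interior nodes off $\Gamma$, the required equation is the hypothesis. ∎

By Lemma 2.1, problem (2.1) is equivalent to

$$\min_x\ \mathcal J(x):=\mathcal J(y,u)\quad\text{s.t. (2.2) and}\quad[y]=0,\ \ [g]=0. \tag{2.3}$$

To treat the last two constraints, we choose a length $s\in[h,H]$ and a penalty $\rho>0$. On $Z:=\prod_j(W_j\times W_j)$, with elements $z=(w_j,g_j)_j$, we use the Hilbert norm

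$$\|z\|_Z^2:=\rho\sum_j\Big(\|\nabla_\Gamma w_j\|_{\Gamma_j}^2+s^{-2}\|w_j\|_{\Gamma_j}^2+\|g_j\|_{\Gamma_j}^2\Big). \tag{2.4}$$

The Cauchy data of $x$ are $\tau x:=(y_j|_{\Gamma_j},g_j)_j\in Z$. The orthogonal projection $P$ onto matching data is the pointwise average

$$(Pz)_j=\tfrac12\,(w_j+w_i,\ g_j-g_i)\quad\text{on }\Gamma_{ij}.$$

We have $\|(I-P)\tau x\|_Z^2=\frac\rho2D(x)^2$, where

$$D(x)^2:=\|\nabla_\Gamma[y]\|_\Gamma^2+s^{-2}\|[y]\|_\Gamma^2+\|[g]\|_\Gamma^2 .$$

We minimize the augmented Lagrangian $\mathcal J(x)+(\lambda,\tau x-z)_Z+\frac12\|\tau x-z\|_Z^2$ once in $x$ and once in $z\in\operatorname{ran}P$, and then update $\lambda\in\ker P$. In terms of $\zeta:=z-\lambda$, this is the following iteration.

> **Algorithm 2.1.** Choose $\zeta^0\in Z$. For $k=0,1,\dots$:
>
> 1. Compute a minimizer $x^k$ of $\ \mathcal J(x)+\frac12\|\tau x-\zeta^k\|_Z^2\ $ subject to (2.2).
> 2. Set $\zeta^{k+1}:=P\tau x^k+(I-P)(\zeta^k-\tau x^k)$.

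Step 1 consists of $J$ independent control problems, and Step 2 is an exchange across facets. If $x$ solves (2.2) with $f=0$, $u=0$ and $\tau x=0$, then $y\in V$, and $y=0$ by (H1). Since $y$ and $g$ lie in finite dimensional spaces, the functional in Step 1 is therefore strongly convex in $(y,u,\tau x)$ on the feasible set. Hence Step 1 is well posed, even if a subdomain boundary value problem is resonant.

**Remark 2.2.** For $b=0$, the optimality conditions of Step 1 formally prescribe on $\Gamma_j$ the quantities

$$\partial_{\mathbf n_j}y_j-\rho^{-1}p_j\qquad\text{and}\qquad\partial_{\mathbf n_j}p_j+\rho\,(s^{-2}-\Delta_\Gamma)\,y_j, \tag{2.5}$$

where $p_j$ is the adjoint state. Step 2 averages their old values with the values computed from the neighbor. Algorithm 2.1 is thus a parallel Schwarz method with relaxation $1/2$. Without $\Delta_\Gamma$, (2.5) has the form of the coupled conditions in [2].

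**Coarse constraints.** For small subdomains we keep a few constraints exact, as in FETI-DP [9]. For this variant we assume that the mesh refines a shape regular, quasi-uniform simplicial mesh with largest diameter $H$, and that each subdomain is a union of coarse elements. Then (H2) holds. We call the coarse facets in $\Gamma$ *faces*.

Let $Q$ be the orthogonal projection in $Z$ whose kernel consists of the data that are affine on each face. It commutes with $P$. We add to Step 1 the constraint

$$(I-Q)(I-P)\tau x=0, \tag{2.6}$$

and then *redefine $\tau$ as $Q\tau$*. Under (2.6) this does not change $(I-P)\tau x$, and Step 1 still determines $(y,u,\tau x)$ uniquely.

The constraint (2.6) consists of $2d$ conditions per face. It implies that on each face $[y]$ has mean zero and $[g]$ is $L^2$ orthogonal to affine functions. The subdomains decouple once the common affine parts are given, and these parts are the unknowns of a coarse problem.

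## 3. Convergence analysis.

We say that the algorithm *converges with constant* $\kappa>1$ if, for all $\zeta^0\in Z$ and $k\ge0$,

$$\|y^k-y^*\|_{\Omega_o}^2+\alpha\|u^k-u^*\|^2+\tfrac\rho2D(x^k)^2\le\kappa^2\,(1-\kappa^{-2})^k\,\|\zeta^1-\zeta^0\|_Z^2. \tag{3.1}$$

The last factor is the initial residual. For example, if $f=0$, $\varphi\ge\varphi(0)=0$ and $\zeta^0=0$, comparison with $x=0$ in Step 1 gives $\|\zeta^1\|_Z=\|\tau x^0\|_Z\le\|y_{\rm target}\|$.

### 3.1. A convergence criterion.

This subsection applies with or without coarse constraints. Let $\mathcal X$ be the affine space over which Step 1 minimizes, and $\mathcal X_0$ the corresponding linear space, obtained for $f=0$. We set

$$Gx:=(y|_{\Omega_o},\sqrt\alpha\,u)\in L^2(\Omega_o)\times L^2(\Omega),\qquad B:=(I-P)\tau .$$

We call $x\in\mathcal X_0$ *neutral* if adding a multiple of $x$ never changes $\varphi$. This is the case if its control vanishes, and for every $x$ if $\varphi=0$. Let $\mathcal N$ be the space of neutral elements with $Gx=0$ and $Bx=0$. It contains the fluxes that circulate around a node.

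**Proposition 3.1.** *Let $K\ge1$, and suppose that the following hold.*

**(C1)** *For every $x\in\mathcal X_0$ with $Bx=0$, there is $n\in\mathcal N$ with $\|\tau(x-n)\|_Z\le K\|Gx\|$.*

**(C2)** *For every $x\in\mathcal X_0$, there is a neutral $x_\circ$ with $Bx_\circ=Bx$ and $\|Gx_\circ\|+\|\tau x_\circ\|_Z\le K\|Bx\|_Z$.*

*Then the algorithm converges with constant $\kappa=7K^2$.*

*Proof.* We follow the usual route from an error bound to a linear rate.

*Step 1: multipliers.* Let $x^*$ solve (2.3). The convex function $\beta\mapsto\inf\{\mathcal J(x):x\in\mathcal X,\ Bx=\beta\}$ on the closed space $B\mathcal X_0$ is finite at $0$. By (C2) it is bounded above near $0$, so it has a subgradient $\eta^*\in B\mathcal X_0$ there. Hence

$$Bx^*=0,\qquad P\eta^*=0,\qquad x^*\text{ minimizes }\mathcal J-(\eta^*,\tau\,\cdot)_Z\text{ on }\mathcal X. \tag{3.2}$$

These properties persist if we add to $x^*$ an element of $\mathcal N$, or to $\eta^*$ an element of $\ker P$ orthogonal to $B\mathcal X_0$. Let $\mathcal S$ be the set of all $\zeta^*=\tau x^*+\eta^*$ obtained in this way.

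*Step 2: descent.* Fix $k$ and such a pair $(x^*,\eta^*)$. Put $\eta:=\zeta^k-\tau x^k$, $e:=x^k-x^*$ and $\xi:=\eta-\eta^*$. The iterate $x^k$ minimizes $\mathcal J-(\eta,\tau\,\cdot)_Z$ on $\mathcal X$. Comparing its optimality condition with that of $x^*$ gives

$$\|Ge\|^2\le(\xi,\tau e)_Z,\qquad (Ge,Gx)=(\xi,\tau x)_Z\quad\text{for all neutral }x. \tag{3.3}$$

By Step 2 of the algorithm, $\zeta^{k+1}-\zeta^*=P\tau e+(I-P)\xi$ and $\zeta^k-\zeta^{k+1}=Be+P\xi$. The residual $R:=\|\zeta^k-\zeta^{k+1}\|_Z$ therefore satisfies $R^2=\|Be\|_Z^2+\|P\xi\|_Z^2$. Since $\zeta^k-\zeta^*=\tau e+\xi$, we get

$$\|\zeta^{k+1}-\zeta^*\|_Z^2+R^2=\|\tau e\|_Z^2+\|\xi\|_Z^2\le\|\zeta^k-\zeta^*\|_Z^2-2\|Ge\|^2. \tag{3.4}$$

*Step 3: error bound.* Take $e_\circ$ from (C2) and let $\tilde e:=e-e_\circ$, so that $B\tilde e=0$. By (C1) we can change $x^*$ by an element of $\mathcal N$ so that $\|\tau\tilde e\|_Z\le K\|G\tilde e\|$. Subtracting the two relations in (3.3), with $x=e_\circ$, gives

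$$(Ge,G\tilde e)\le(\xi,\tau\tilde e)_Z=(P\xi,\tau\tilde e)_Z\le KR\,\|G\tilde e\|.$$

Since $\|Ge_\circ\|+\|\tau e_\circ\|_Z\le KR$, it follows that $\|G\tilde e\|\le2KR$, $\|Ge\|\le3KR$ and $\|\tau e\|_Z\le3K^2R$.

Next we change $\eta^*$ as in Step 1 so that $\mu:=(I-P)\xi$ lies in $B\mathcal X_0$. We take $x_\circ$ from (C2) with $Bx_\circ=\mu$. By (3.3),

$$\|\mu\|_Z^2=(\mu,\tau x_\circ)_Z=(Ge,Gx_\circ)-(P\xi,\tau x_\circ)_Z\le3K^2R\,\|\mu\|_Z .$$

Thus $\delta_k:=\operatorname{dist}(\zeta^k,\mathcal S)\le\|\tau e\|_Z+\|\mu\|_Z+\|P\xi\|_Z\le\kappa R$.

Inequality (3.4) holds for every $\zeta^*\in\mathcal S$, and $Ge$ does not depend on this choice. Hence $\delta_{k+1}^2\le(1-\kappa^{-2})\delta_k^2$ and $\|Ge\|^2+\|Be\|_Z^2\le\delta_k^2$. Together with $\delta_0\le\kappa\|\zeta^1-\zeta^0\|_Z$, this gives (3.1). ∎

### 3.2. Stability of the Cauchy data.

To verify (C1) and (C2), we must bound the Cauchy data on each side of $\Gamma$ by their jumps and by volume terms. The following estimate is proved in Appendix A.

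**Theorem 3.2.** *Let $h\le s\le H$. Suppose that $y\in\prod_jV_j$, $r\in L^2(\Omega)$ and $\gamma\in L^2(\Gamma)$ satisfy*

$$(\nabla y,\nabla v)=(r,v)+(\gamma,v)_\Gamma\quad\forall v\in V. \tag{3.5}$$

*Then $h^{-1}\|\nabla y\|_\Sigma^2+s^{-2}\sum_j\|y_j\|_{\Gamma_j}^2\lesssim M^2$, where*

$$M^2:=\|\nabla_\Gamma[y]\|_\Gamma^2+s^{-2}\|[y]\|_\Gamma^2+\|\gamma\|_\Gamma^2+s\|r\|^2+s^{-1}\|y\|_s^2 .$$

We combine it with three constructions. Let $x=(y,u,g)\in\mathcal X_0$. Summing (2.2) over $j$ gives (3.5) with $r:=u-b\cdot\nabla y-cy$ and $\gamma:=[g]$.

*Reduction.* Let $g'$ be the flux given by Lemma 2.1 for $\mathbf q=\nabla y$, and set $x':=(y,u,g')$. Then $x-x'\in\mathcal N$. Since $\nabla y$ is piecewise constant,

$$N(x')^2:=\sum_j\big(\|\nabla_\Gamma y_j\|_{\Gamma_j}^2+\|g_j'\|_{\Gamma_j}^2\big)\lesssim h^{-1}\|\nabla y\|_\Sigma^2+h\|r\|^2+D(x)^2. \tag{3.6}$$

*Lifting.* For $t\in[s,\infty]$, let $\hat y\in y+V$ solve

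$$(\nabla\hat y,\nabla v)+t^{-2}(\hat y,v)=(\gamma,v)_\Gamma\quad\forall v\in V.$$

Put $\hat r:=-t^{-2}\hat y$ and $\hat u:=\hat r+b\cdot\nabla\hat y+c\hat y$, and take $\hat g$ from Lemma 2.1. Then $\hat x:=(\hat y,\hat u,\hat g)$ has the same jumps as $x$, lies in $\mathcal X_0$, and is already reduced. Testing its subdomain equations with $\hat y_j$ gives

$$\|\hat y\|_t^2=\sum_j(\hat g_j,\hat y_j)_{\Gamma_j}=\sum_{i<j}\Big((\gamma,\hat y_j)_{\Gamma_{ij}}+(\hat g_i,[y])_{\Gamma_{ij}}\Big). \tag{3.7}$$

*Correction.* Let $\check x\in\mathcal X_0$ be a reduced element without jumps whose control is $-\hat u$. It exists by (H1) and Lemma 2.1, and $\|\check y\|\lesssim\|\hat u\|$. The sum $\hat x+\check x$ has the jumps of $x$ and zero control, so it is neutral for every $\varphi$.

### 3.3. Convergence without coarse constraints.

**Theorem 3.3.** *Assume (H1) and (H2).*

*(i) For all $\alpha,\rho>0$, all $s\in[h,H]$, and all $\Omega_o$ and $\varphi$, Algorithm 2.1 converges with a constant*

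$$\kappa\lesssim s^{-4}+\rho\,\alpha^{-1}s^{-3}+(\rho s)^{-1}.$$

*In particular, for fixed $\alpha$, $\rho$ and $s$ the rate is independent of $h$.*

*(ii) For the model problem with $h\le\alpha^{1/4}\le H$, the choice $s=\alpha^{1/4}$, $\rho=\alpha^{3/4}$ gives $\kappa\lesssim1$.*

*Proof.* Theorem 3.2 and (3.6) give, for every $x\in\mathcal X_0$,

$$\rho^{-1}\|\tau x'\|_Z^2\lesssim D(x)^2+s\|r\|^2+s^{-1}\|y\|_s^2. \tag{3.8}$$

We use the lifting with $t=s$. By (3.7), $s^{-1}\|\hat y\|_s^2\lesssim D(x)\,\rho^{-1/2}\|\tau\hat x\|_Z$. Moreover $s\|\hat r\|^2\le s^{-1}\|\hat y\|_s^2$. Applying (3.8) to $\hat x$ and using Young's inequality, we obtain

$$\rho^{-1}\|\tau\hat x\|_Z^2+s^{-1}\|\hat y\|_s^2\lesssim D(x)^2=2\rho^{-1}\|Bx\|_Z^2. \tag{3.9}$$

(i) If $Bx=0$, then $\|y\|_{H^1(\Omega)}+\|r\|\lesssim\|u\|$ by (H1). Since $s\lesssim1$, (3.8) gives $\|\tau x'\|_Z^2\lesssim\rho s^{-3}\|u\|^2$. This is (C1) with $K^2\lesssim1+\rho\alpha^{-1}s^{-3}$.

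For (C2) we take $x_\circ:=\hat x+\check x$. By (3.9), $\|\hat y\|^2+\|\hat u\|^2\lesssim s^{-1}D(x)^2$. The bound just proved, applied to $\check x$, then yields $\|\tau x_\circ\|_Z^2\lesssim\rho s^{-4}D(x)^2$. Also $\|Gx_\circ\|^2\lesssim s^{-1}D(x)^2$. This is (C2) with $K^2\lesssim s^{-4}+(\rho s)^{-1}$, and Proposition 3.1 applies.

(ii) Now $\alpha=s^4$ and $\rho=s^3$. If $Bx=0$, then $r=u$ and $\|\nabla y\|^2=(u,y)$, so (3.8) gives

$$\|\tau x'\|_Z^2\lesssim s^4\|u\|^2+s^2\|u\|\,\|y\|+\|y\|^2\lesssim\|Gx\|^2 .$$

Since $\varphi=0$, we may take $x_\circ:=\hat x$ in (C2). By (3.9), both $\|\tau\hat x\|_Z^2$ and $\|G\hat x\|^2=2\|\hat y\|^2$ are $\lesssim\|Bx\|_Z^2$. Hence $K\lesssim1$. ∎

### 3.4. Convergence with coarse constraints.

**Theorem 3.4.** *Assume (H1), and consider Algorithm 2.1 with coarse constraints, $s=H$ and $\rho=H\sqrt\alpha$.*

*(i) For all $\Omega_o$ and $\varphi$, it converges with a constant $\kappa\lesssim1+\alpha^{-1/2}$.*

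*(ii) For the model problem with $H\le\alpha^{1/4}$, one has $\kappa\lesssim1$.*

*(iii) If $\Omega$ is convex, $b=0$, $c=0$ and $H\le\alpha^{1/4}$, then $\kappa\lesssim1$ for all $\Omega_o$ and $\varphi$.*

*Proof.* We first remove the $L^2$ norm of $y$ from (3.8). Let $x\in\mathcal X_0$. Define a coarse finite element function $y_H\in V$ whose value at each interior coarse node is the mean of $y$ on an adjacent coarse element. By (2.6), the means of $y$ on the two sides of each interior coarse facet agree, and $y$ vanishes on $\partial\Omega$. The trace and Poincaré inequalities on coarse elements therefore give, as in [3],

$$\|y-y_H\|_H+\|\nabla y_H\|\lesssim\|\nabla y\|,\qquad\text{and hence}\qquad\|y\|\lesssim\|\nabla y\|. \tag{3.10}$$

We apply Theorem 3.2 to $y-y_H$, for the decomposition of $\Omega$ into coarse elements. The density $\gamma$ then changes by the jumps of $\partial_{\mathbf n}y_H$. Their squared norm is $\lesssim H^{-1}\|\nabla y\|^2$, and so is $h^{-1}\|\nabla y_H\|_\Sigma^2$. Using (3.6), and the Poincaré inequality on each face for the first bound, we get

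$$\rho^{-1}\|\tau x'\|_Z^2\lesssim N(x')^2\lesssim D(x)^2+H\|r\|^2+H^{-1}\|\nabla y\|^2. \tag{3.11}$$

In particular,

$$\|\tau x'\|_Z^2\lesssim\sqrt\alpha\,\big(H^2\|r\|^2+\|\nabla y\|^2\big)\quad\text{if }Bx=0. \tag{3.12}$$

Consider next the lifting with any $t\ge H$. Since $\gamma$ has mean zero on each face, (3.7) gives $\|\hat y\|_t^2\lesssim H\,D(x)\,N(\hat x)$. Moreover $H\|\hat r\|^2\le H^{-1}\|\hat y\|_t^2$. By (3.11) and Young's inequality, $N(\hat x)^2+H^{-1}\|\hat y\|_t^2\lesssim D(x)^2$. Multiplying by $\rho$ yields

$$\|\tau\hat x\|_Z^2+\sqrt\alpha\,\|\hat y\|_t^2\lesssim\|Bx\|_Z^2. \tag{3.13}$$

(i) By (H1), the right hand side of (3.12) is $\lesssim\sqrt\alpha\|u\|^2\le\alpha^{-1/2}\|Gx\|^2$. For (C2) we take $t=\infty$ and $x_\circ:=\hat x+\check x$. By (3.10), $\|\hat y\|+\|\hat u\|\lesssim\|\nabla\hat y\|$. Thus (3.12), applied to $\check x$, and (3.13) give $\|\tau x_\circ\|_Z^2+\sqrt\alpha\|Gx_\circ\|^2\lesssim\|Bx\|_Z^2$. Both conditions hold with $K^2\lesssim1+\alpha^{-1/2}$.

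(ii) Here $r=u$, $\|\nabla y\|^2=(u,y)$ and $H^2\le\sqrt\alpha$ in (3.12), which gives (C1) with $K\lesssim1$. For (C2) we take $t=\alpha^{1/4}$ and $x_\circ:=\hat x$. Then $\|G\hat x\|^2=2\|\hat y\|^2\le2\sqrt\alpha\|\hat y\|_t^2$, and (3.13) applies.

(iii) Let $Bx=0$, and let $Y\in H^1_0(\Omega)$ solve $-\Delta Y=u$. By convexity, $\|Y\|_{H^2(\Omega)}\lesssim\|u\|$ and $\|\nabla(y-Y)\|\lesssim h\|u\|$. Lemma 2.1 with $\mathbf q=\nabla(y-Y)$, $r=0$ and $\gamma=0$ provides a flux of squared norm $\lesssim h\|u\|^2$. We add to it the $L^2$ projection of $\partial_{\mathbf n_j}Y$ onto $W_j$, and call the sum $g''$. By Green's formula, $x'':=(y,u,g'')$ satisfies $x-x''\in\mathcal N$.

The trace inequality on fine elements gives $\sum_j\|\nabla(y_j-Y)\|_{\Gamma_j}^2\lesssim h\|u\|^2$. On coarse elements, it shows that $\nabla Y|_\Gamma$ differs from a facewise constant field by $\lesssim H^{1/2}\|u\|$ in $L^2(\Gamma)$. The same therefore holds for $\nabla_\Gamma y_j$ and $g_j''$. Since $Q$ removes affine functions, the Poincaré inequality on each face gives

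$$\|\tau x''\|_Z^2\lesssim\rho H\|u\|^2\le\alpha\|u\|^2,$$

which is (C1) with $K\lesssim1$.

For (C2) we take $t=\infty$. Then $\hat u=0$, so $x_\circ:=\hat x$ is neutral. Let $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\phi=\hat y$, and let $\phi_H$ be its coarse nodal interpolant. By (2.6), $(\nabla\hat y,\nabla\phi_H)=(\gamma,\phi_H)_\Gamma=0$, and $[y]$ has mean zero on each face. With $\mathbf n:=\mathbf n_i$ on $\Gamma_{ij}$, $i<j$, we obtain

$$\|\hat y\|^2=(\nabla\hat y,\nabla(\phi-\phi_H))-([y],\partial_{\mathbf n}\phi)_\Gamma\lesssim\big(H\|\nabla\hat y\|+H^{1/2}\|[y]\|_\Gamma\big)\|\hat y\|.$$

Hence $\|G\hat x\|^2\lesssim H^3D(x)^2\le\rho D(x)^2$. Together with (3.13), this is (C2) with $K\lesssim1$. ∎

For the model problem, Theorems 3.3(ii) and 3.4(ii) cover all $h\le\min(H,\alpha^{1/4})$ with the single rule

$$s=\min(H,\alpha^{1/4}),\qquad\rho=s\sqrt\alpha .$$

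With control constraints, the coarse problem in Theorem 3.4 is nonlinear, and we do not estimate the cost of solving it. It can be made linear at the price of a dependence on $\alpha$. We append to $x$ a copy $\tilde u\in L^2(\Omega)$ of the control, and replace the control cost by

$$\tfrac\alpha4\|u\|^2+\tfrac\alpha4\|\tilde u\|^2+\varphi(\tilde u).$$

We also append $(u,\tilde u)$ to $\tau x$, with squared norm $\alpha\|u\|^2+\alpha\|\tilde u\|^2$, and let $P$ average these two components. Step 1 then splits into a linear problem for $(y,u,g)$, with fixed matrices, and one proximal map of $\varphi$. For box constraints this map is a pointwise projection.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4(i), this variant satisfies (3.1) with $\kappa\lesssim1+\alpha^{-1}$, where $\|u^k-u^*\|^2$ is replaced by $\frac12\|u^k-u^*\|^2+\frac12\|\tilde u^k-u^*\|^2$.*

*Proof.* The proof of Proposition 3.1 applies with $Gx:=(y|_{\Omega_o},\sqrt{\alpha/2}\,u,\sqrt{\alpha/2}\,\tilde u)$. Indeed $B\mathcal X_0$ is still closed, and elements with $\tilde u=0$ are neutral. In (C1) we have $u=\tilde u$, so the squared left hand side increases by $2\alpha\|u\|^2\le2\|Gx\|^2$.

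In (C2) we add to the previous $x_\circ$ a reduced element without interface jumps, with control $u-\tilde u$ and zero copy. By (H1) and (3.12), its images under $G$ and $\tau$ have squared norms $\lesssim(1+\alpha)\|u-\tilde u\|^2\lesssim(1+\alpha^{-1})\|Bx\|_Z^2$. ∎

### 3.5. Fourier analysis.

To obtain an explicit rate, we consider the continuous model problem on $\mathbb R^2$, split into two half planes. With $s=\alpha^{1/4}$ and $\rho=\alpha^{3/4}$, a change of length scale reduces the iteration to the case $\alpha=s=\rho=1$. Let $\omega$ be the frequency along the interface. We allow any penalty with symbol $m_1(\omega)|w|^2+m_2(\omega)|g|^2$, where $m_1,m_2>0$, and denote by $\varrho(\omega)$ the spectral radius of the iteration.

**Proposition 3.6.** *For the penalty (2.4), that is $m_1=1+\omega^2$ and $m_2=1$, we have $\varrho(\omega)\le1/\sqrt2$ for all $\omega$. Conversely, if a penalty gives $\varrho(\omega)\le q<1$, then*

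$$(1-q)^2\le\frac{m_1(\omega)}{m_2(\omega)\sqrt{1+\omega^4}}\le(1-q)^{-2}.$$

*Proof.* The error equations are $-\Delta y=p$ and $-\Delta p=-y$, with $u=p$. For fixed $\omega$ they have real coefficients. Their real decaying solutions satisfy $\partial_{\mathbf n}(y+\mathrm ip)=A(y+\mathrm ip)$, where $A:=\sqrt{\omega^2+\mathrm i}=\sigma+\mathrm i\beta$ with $\sigma\ge\beta>0$ and $2\sigma\beta=1$.

By Green's formula, the least cost on a half plane with Cauchy data $(w,g)$ is $\frac12\big(\beta w^2+(\sigma w-g)^2/\beta\big)$. In the coordinates $(\sqrt{m_1}\,w,\sqrt{m_2}\,g)$, its Hessian $S$ satisfies

$$S_{11}=\frac{|A|^2}{\beta m_1},\qquad S_{22}=\frac1{\beta m_2},\qquad\det S=\frac1{m_1m_2},\qquad |A|^2=\sqrt{1+\omega^4}.$$

The iteration acts on $\zeta_1\pm\zeta_2$ by $T_\pm=\frac12(I\pm L)$, where $L:=\operatorname{diag}(1,-1)(I-S)(I+S)^{-1}$. With $\Theta:=\det(I+S)$, a direct computation gives

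$$\det T_+=\frac{S_{22}}\Theta,\qquad\det T_-=\frac{S_{11}}\Theta,\qquad(\operatorname{tr}L)^2-4\det L=\frac{4}{\Theta^2}\big((1+\det S)^2-4S_{11}S_{22}\big).$$

For (2.4) we have $m_1/\sqrt2\le|A|^2\le m_1$ and $\beta^2\le1/2$. Hence $S_{11}\le S_{22}$, $S_{11}S_{22}>1$ and $\det S\le1$. The eigenvalues are thus complex conjugate, and

$$\varrho^{-2}=\frac{\Theta}{S_{22}}=1+\frac{|A|^2}{m_1}+\beta\Big(1+\frac1{m_1}\Big)\ge1+\frac{m_1-1}{m_1}+\frac1{\sigma\sqrt{m_1}}\ge2,$$

because $\sigma\le|A|\le\sqrt{m_1}$.

For the converse, $I-T_\pm=T_\mp$ implies $\det T_\pm\ge(1-q)^2$. Since $\Theta\ge\max(S_{11},S_{22})$, both $S_{11}/S_{22}$ and its inverse are at least $(1-q)^2$. ∎

Thus $L^2$ penalties on the Dirichlet and Neumann jumps give $\varrho(\omega)\to1$ as $|\omega|\to\infty$, whatever their weights. Among differential penalties, (2.4) has the lowest order that gives a uniform rate.

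We finally compare with methods that apply transmission conditions to the state and the adjoint separately. Fix $\omega\ne0$. Suppose that subdomain $j$ takes from its neighbor, with relaxation $\theta>0$, the values of linear functionals $\ell_j(y,\partial_{x_1}y)$ and $\ell_j'(p,\partial_{x_1}p)$ at the interface $x_1=0$. We assume that $\ell_1,\ell_2$ are linearly independent, that $\ell_1',\ell_2'$ are too, and that the subdomain problems are uniquely solvable. This covers Dirichlet–Neumann, Robin, Ventcell and nonlocal conditions.

**Proposition 3.7.** *Consider the Poisson equation with an unconstrained control acting only in the half plane $\Omega_1$, and with $\Omega_o=\Omega_2$. If $\theta$ and the functionals do not depend on $\alpha$, the spectral radius of this iteration tends to infinity as $\alpha\to0$.*

*Proof.* The error equations are $-\Delta y=p/\alpha$, $\Delta p=0$ in $\Omega_1$, and $\Delta y=0$, $\Delta p=y$ in $\Omega_2$. The subdomains therefore map incoming to outgoing data by matrices

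$$R_1=\begin{pmatrix}a_1&k_1/\alpha\\0&a_1'\end{pmatrix},\qquad R_2=\begin{pmatrix}a_2&0\\k_2&a_2'\end{pmatrix},$$

where $a_j,a_j',k_j$ do not depend on $\alpha$. If $k_1=0$, there is a solution in $\Omega_1$ with $p\ne0$ on which both $\ell_1$ and $\ell_2$ vanish. Then $y$ has zero Cauchy data, and Green's formula gives $\int|p|^2dx_1=0$, a contradiction. In the same way $k_2\ne0$.

Hence $|\operatorname{tr}R_1R_2|\to\infty$, and $R_1R_2$ has an eigenvalue $\mu$ with $|\mu|\to\infty$. The iteration has the eigenvalues $1-\theta\pm\theta\sqrt\mu$. ∎

By contrast, Theorem 3.3(i) gives convergence for every $\alpha>0$ and all control and observation regions, with $\rho$ and $s$ fixed.

## 4. Conclusions.

Penalizing the jump of the whole gradient leads to a nonoverlapping method with local transmission conditions whose rate does not deteriorate under mesh refinement, even with cross points and control constraints. For the model problem of [6] on meshes with $h\le\alpha^{1/4}$, the rate is also independent of $\alpha$ and of the number of subdomains, provided coarse constraints are added when $H<\alpha^{1/4}$.

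Our constants are explicit only for two half planes, and we have not tested the method numerically. The proofs do not cover state constraints or discontinuous diffusion coefficients. We also obtain no rate uniform in $\alpha$ for constrained problems with $H\gg\alpha^{1/4}$.

## Appendix A. Proof of Theorem 3.2.

By a *graph* we mean a rotated Lipschitz graph over $\mathbb R^{d-1}$ with constant at most $m$. We enlarge $m$ so that $m$ graphs cover $\partial\Omega$. Let $\Lambda^t$ be the $t$-neighborhood of a graph $\Lambda$, let $\Pi_0$ be the $L^2$ projection onto elementwise constants, and let $\mathcal E$ be the fundamental solution of $\Delta$. We write $\mathbf F^*$ for the nontangential maximal function of a field $\mathbf F$. We use four known results.

**(T1)** [7, 25] If $\phi\in L^2(\Lambda)$ has compact support and $\mathbf F:=\nabla\mathcal E*(\phi\,dS)$, then $\|\mathbf F^*\|_\Lambda\lesssim\|\phi\|_\Lambda$ on both sides of the graph $\Lambda$.

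**(T2)** [15, 25] If $U\in H^1(\Omega)$ is harmonic and its trace lies in $H^1(\partial\Omega)$, then $\|(\nabla U)^*\|_{\partial\Omega}\lesssim\|\nabla_{\rm tan}U\|_{\partial\Omega}$.

**(T3)** (Carleson's inequality; see [23, Chapter II] and flatten the boundary.) Let $O$ be $\Omega$ or one side of a graph. If a measure $\mu$ on $O$ gives mass $\lesssim R^{d-1}$ to every ball of radius $R$, then $\int_O|\mathbf F|^2d\mu\lesssim\|\mathbf F^*\|_{\partial O}^2$ for continuous $\mathbf F$.

**(T4)** [24] For $e\in H_0^1(\Omega)$ one has $\min_{v\in V}\|\nabla(e-v)\|\lesssim\|\nabla e-\Pi_0\nabla e\|$.

*Step 1: a trace inequality.* Fix a smooth partition of unity $\{\chi\}$ of $\mathbb R^d$ with $|\nabla^k\chi|\lesssim s^{-k}$ for $k\le2$, subordinate to balls of radius $s$ whose doubles have bounded overlap. Let $v\in H_0^1(\Omega)+\prod_jV_j$, extended by zero.

The one-sided traces on a graph of a compactly supported $BV$ function are bounded in $L^1$ by its total variation. We apply this to $\chi v^2$, use (H2), and sum over $\chi$. With $T^2:=\sum_j\|v_j\|_{\Gamma_j}^2$, this gives $T^2\lesssim\|v\|\,\|\nabla v\|+s^{-1}\|v\|^2+\|[v]\|_\Gamma\,T$. Hence

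$$\sum_j\|v_j\|_{\Gamma_j}^2\lesssim s\|v\|_s^2+\|[v]\|_\Gamma^2. \tag{A.1}$$

For $v=y$, this bounds the second term in Theorem 3.2.

*Step 2: harmonic fields.* Define the seminorm

$$\mathcal M(\mathbf F):=\sup_{\Lambda,\ t>0}t^{-1/2}\|\mathbf F\|_{\Omega\cap\Lambda^t}+h^{-1/2}\|\mathbf F-\Pi_0\mathbf F\|.$$

Let $\mathbf F$ have harmonic components in $O$, where $O$ is $\Omega$ or the complement of a graph. We claim that, for every graph $\Lambda$ and every $t>0$,

$$\|\mathbf F\|_{O\cap\Lambda^t}^2\lesssim t\,\|\mathbf F^*\|_{\partial O}^2,\qquad\mathcal M(\mathbf F)\lesssim\|\mathbf F^*\|_{\partial O}. \tag{A.2}$$

The first bound is (T3) for $d\mu=t^{-1}\mathbf 1_{\Lambda^t}dx$. It also controls the contribution to $\|\mathbf F-\Pi_0\mathbf F\|^2$ of the elements within distance $h$ of $\partial O$.

On the layer where $t<\operatorname{dist}(\cdot,\partial O)\le2t$, the interior estimate for harmonic functions and the first bound give $\int|\nabla\mathbf F|^2\lesssim t^{-1}\|\mathbf F^*\|_{\partial O}^2$. By the Poincaré inequality, the remaining elements therefore contribute at most a multiple of

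$$h^2\sum_{k\ge0}(2^kh)^{-1}\|\mathbf F^*\|_{\partial O}^2=2h\,\|\mathbf F^*\|_{\partial O}^2 .$$

This proves (A.2).

*Step 3: a continuous problem with the same jumps.* Let $e\in H_0^1(\Omega)$ solve

$$(\nabla e,\nabla v)+s^{-2}(e,v)=(r,v)+(\gamma,v)_\Gamma-(\nabla y,\nabla v)\quad\forall v\in H_0^1(\Omega), \tag{A.3}$$

and set $Y:=y+e$. Testing with $e$ and using (A.1) gives

$$s^{-1}\big(\|e\|_s^2+\|Y\|_s^2\big)\lesssim M^2. \tag{A.4}$$

By (3.5), the right hand side of (A.3) vanishes on $V$. Thus $\|e\|_s\le\|e-v\|_s$ for all $v\in V$. Let $v_1$ be the minimizer in (T4), and let $v$ be the sum of $v_1$ and the Scott–Zhang interpolant of $e-v_1$. Since $h\le s$, we have $\|e-v\|_s\lesssim\|\nabla(e-v_1)\|$. As $\nabla y$ is elementwise constant, it follows that

$$\|\nabla e\|\lesssim\|\nabla e-\Pi_0\nabla e\|=\|\nabla Y-\Pi_0\nabla Y\|. \tag{A.5}$$

*Step 4: the local estimate.* Fix $\chi$, and let $\mathbf F$ be the elementwise gradient of $\chi Y$, extended by zero to $\mathbb R^d$. We compute its curl and divergence as distributions.

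The function $\chi e$ lies in $H^1(\mathbb R^d)$, so it does not contribute to the curl. The function $\chi y$ is piecewise smooth and jumps only on $\Gamma$. Hence each $c_{kl}:=\partial_kF_l-\partial_lF_k$ is a measure on $\Gamma$ whose density is bounded by a multiple of $|\nabla_\Gamma(\chi[y])|$. By (A.3) and integration by parts, we have $-\operatorname{div}\mathbf F=\tilde r\,dx+\tilde\gamma\,dS|_\Gamma$ in $\Omega$, where

$$\tilde r:=\chi(r-s^{-2}e)-2\nabla\chi\cdot\nabla Y-Y\Delta\chi,\qquad\tilde\gamma:=\chi\gamma+[y]\,\partial_{\mathbf n}\chi ,$$

and $\mathbf n=\mathbf n_i$ on $\Gamma_{ij}$, $i<j$. Set $M_\chi:=\|\nabla_\Gamma(\chi[y])\|_\Gamma+\|\tilde\gamma\|_\Gamma+s^{1/2}\|\tilde r\|$. By bounded overlap and (A.4),

$$\sum_\chi M_\chi^2\lesssim M^2. \tag{A.6}$$

We claim that $\mathcal M(\mathbf F)\lesssim M_\chi$. Extend $\tilde r$ by zero, and define $\mathbf F^0$ by

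$$F_l^0:=\sum_k\partial_k\mathcal E*c_{kl}-\partial_l\mathcal E*\big(\tilde r\,dx+\tilde\gamma\,dS|_\Gamma\big).$$

By (H2), the surface densities can be split among $m$ graphs. The measure $\tilde r\,dx$ is an integral of densities on parallel hyperplanes, over an interval of length $2s$. By the Cauchy–Schwarz inequality, the integral of their $L^2$ norms is at most $(2s)^{1/2}\|\tilde r\|$. Therefore (T1), (A.2) and Minkowski's inequality give

$$\mathcal M(\mathbf F^0)\lesssim M_\chi,\qquad\|\mathbf F^0\|_{\Lambda^t}^2\lesssim tM_\chi^2\quad\text{for all }\Lambda\text{ and }t>0. \tag{A.7}$$

The second bound includes the part of $\Lambda^t$ outside $\Omega$.

The field $\mathbf F$ has compact support, and $\Delta F_l=\sum_k\partial_kc_{kl}+\partial_l\operatorname{div}\mathbf F$. Hence $\mathbf F-\mathbf F^0=\nabla U$, where $U$ is the convolution of $\mathcal E$ with a distribution supported on $\partial\Omega$. It follows that $U\in H^1_{\rm loc}(\mathbb R^d)$, that $U$ is harmonic in $\Omega$, and that $\nabla U=-\mathbf F^0$ outside $\overline\Omega$.

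We estimate the trace of $U$ from the outside. In a boundary chart where $\Omega=\{x_d<\psi(x')\}$, the averages

$$U_t(x'):=\frac1t\int_0^tU\big(x',\psi(x')+\xi\big)\,d\xi$$

converge in $L^2$ to this trace as $t\to0$. Their gradients are bounded in $L^2$ by a multiple of $M_\chi$, by (A.7). So the trace lies in $H^1(\partial\Omega)$, with $\|\nabla_{\rm tan}U\|_{\partial\Omega}\lesssim M_\chi$. Now (T2) and (A.2) give $\mathcal M(\nabla U)\lesssim M_\chi$, and the claim follows.

*Step 5: summation.* The field $\nabla Y$ is the sum over $\chi$ of the fields $\mathbf F$ of Step 4. Since $h\le s$, the supports of these fields and of their projections $\Pi_0\mathbf F$ have bounded overlap. By (H2), each set $\Sigma\cap\operatorname{supp}\chi$ is covered by a bounded number of sets $\Lambda^{2h}$. Step 4 and (A.6) thus give

$$\|\nabla Y\|_\Sigma^2+\|\nabla Y-\Pi_0\nabla Y\|^2\lesssim hM^2 .$$

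With (A.5) we conclude that $\|\nabla y\|_\Sigma\le\|\nabla Y\|_\Sigma+\|\nabla e\|\lesssim h^{1/2}M$. ∎
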